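# Local Encodings of Credal Networks – How Many States a Bayesian Network Needs to Represent Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lower Bound Bayesian Network turns imprecise probability tables into ordinary ones by giving each variable one additional state. The translation is exact on binary trees. We determine how many states *any* table-by-table translation needs in order to reach a prescribed accuracy on networks with $n$ nodes. For trees with a fixed number $s\ge3$ of states and arbitrary credal sets, we construct an ordinary Bayesian network with only $(\log n)^{O(s^3)}$ states per node which yields an outer approximation of any fixed accuracy. We also show that $\Omega((\log n)^{s-2})$ states are necessary, so no fixed number of ignorance states suffices. The required number is $n^{\Theta(1)}$ for binary polytrees. It is $\exp(n^{\Theta(1)})$ for ternary polytrees and for binary multi-connected networks. No complexity assumption is used.

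## 1 INTRODUCTION

A *Bayesian network* describes a joint distribution by a directed acyclic graph and one conditional probability table (CPT) per node. If the tables are only partly known, each row can be replaced by a convex set of distributions. This gives a *credal network*, and inference then asks for the smallest probability of an event that is compatible with these sets. We consider *prognostic inference*, in which all ancestors of an observed node are observed too. Such evidence merely selects rows of the tables, so it is enough to treat marginal probabilities.

Andrade and Sick proposed to solve this task with ordinary Bayesian network software [Andrade and Sick, 2009]. Their *Lower Bound Bayesian Network* (LBBN) adds to each variable a state that receives the unassigned probability mass. Every table is translated on its own, and one ordinary inference gives the result. The result never exceeds the exact lower bound, that is, it is an *outer approximation*. On binary trees it is exact. For other networks its accuracy was assessed only by experiment.

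How far can this idea be taken? One could add states for sets of values, for degrees of ignorance, or for anything else. We call any such table-by-table translation a *local encoding*. Table 1 shows how many states a local encoding needs.

Table 1: States per Node for a Fixed Error $\delta\in(0,1/2)$. Networks have at most $n$ nodes and at most $d$ parents per node. Non-binary nodes have at most $s$ states. Both $d\ge4$ and $s\ge3$ are fixed.

| Structure | Necessary | Sufficient |
|---|---|---|
| Binary tree | – | 3, exact (LBBN) |
| Tree | $\Omega((\log n)^{s-2})$ | $(\log n)^{O(s^3)}$ |
| Binary polytree | $n^{\Omega(1)}$ | $O(n^2)$ |
| Polytree | $\exp(n^{\Omega(1)})$ | $\exp(n^{O(1)})$ |
| Binary multi-connected | $\exp(n^{\Omega(1)})$ | $\exp(n^{O(1)})$ |

The main construction is the one for trees. Rounding the exact recursion to precision $\delta/n$ uses polynomially many states. Coarser random rounding is unbiased, but the minimization can exploit the rounding noise at each of the $n$ nodes. We give a rounding rule whose noise, with high probability, cannot be exploited by any choice of distributions. It follows that an imprecise Markov chain can be simulated by a precise one with $O(\log\log n)$ bits per node, and this order is optimal.

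Section 2 discusses earlier work. Section 3 defines local encodings, states the theorems, and gives the encoding for trees. Section 4 proves its properties, and Section 5 proves the column "Necessary". Section 6 concludes.

## 2 RELATED WORK

Prognostic inference in a credal tree is solved exactly by a nonlinear backward recursion [de Cooman et al., 2009]. Binary polytrees are solved by the 2U algorithm [Fagiuoli and Zaffalon, 1998]. Ternary polytrees are NP-hard even without evidence [Mauá et al., 2014], but bounded treewidth together with bounded state spaces admits a fully polynomial approximation scheme [Mauá et al., 2012]. These results concern dedicated algorithms, and they do not say what an ordinary network can represent. By Table 1, ternary polytrees have no small local encoding despite their approximation scheme.

Inexpensive outer approximations include A/R [Tessem, 1992], LBBN, and interval-valued model counting [Liell-Cock and Staton, 2026]. We know of no earlier bound on the number of states needed for a given accuracy, apart from the binary case of [Andrade and Sick, 2009].

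Several of our tools come from other fields.

- Random rounding saves memory in the counter of [Morris, 1978]. Interpolation and Jensen's inequality give one-sided bounds in [Lovejoy, 1991].
- Lemma 3 adapts the analysis of the coin problem for branching programs [Brody and Verbin, 2010, Steinberger, 2013]. Its proof by random restriction follows their idea and is included for completeness.
- Section 5 uses the familiar duality between approximation and indistinguishable distributions, the amplification of [Valiant, 1984], and the approximate rank of set disjointness [Razborov, 2003, Sherstov, 2011].

## 3 LOCAL ENCODINGS

### 3.1 DEFINITION OF LOCAL ENCODINGS

Fix a graph, its state spaces, and a query $X=x$. A *table* of a node has one *row* for each configuration of its parents. A row is a nonempty closed convex set of distributions. In a *lower-bound table*, each row has the form $\{p: p(y)\ge\underline p(y)\text{ for all }y\}$. This includes precise rows and vacuous rows.

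A *specification* gives a table to every node. Choosing one distribution from every row yields a *compatible* Bayesian network. The lower probability $\underline P(X=x)$ is the minimum of $P(X=x)$ over the compatible networks.

**Definition.** A *local encoding with $K$ states* assigns to each node $v$ and each table $\tau$ of $v$ a real array $W_v^\tau$. The array has one index in $\{1,\dots,K\}$ for every arc incident to $v$. The *value* of a specification $(\tau_v)$ is the sum of $\prod_v W_v^{\tau_v}$ over all assignments of indices to the arcs. The *error* is the supremum, over all specifications, of the distance between the value and $\underline P(X=x)$. The encoding is *outer* if the value never exceeds $\underline P(X=x)$.

For example, take a Bayesian network on the same graph, possibly with some arcs reversed, with at most $K$ states per node. Suppose that each CPT depends only on the table of its own node. Then the expectation of a function of one variable is the value of a local encoding, in which each arc carries the state of its tail. An LBBN is the case $K=s+1$. The definition also permits negative weights and a different translation at every node. It places no limit on the cost of translating.

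**Theorem 1.** *Let $n\ge3$, $s\ge2$, and $0<\delta<1/2$. Every query in a tree with at most $n$ nodes and at most $s$ states per node has an outer local encoding with error at most $\delta$ and $((\log n)/\delta)^{O(s^3)}$ states. The encoding is an ordinary Bayesian network.*

**Theorem 2.** *For each class in Table 1, the worst-case number of states required for error $\delta$ lies within the stated bounds. The sufficient numbers are achieved by outer encodings which are Bayesian networks. The necessary numbers hold even if only lower-bound tables have to be encoded. For outer encodings they hold for every fixed $\delta<1$.*

### 3.2 AN ENCODING FOR TREES

In a tree, only the path from the root to the query matters. All other nodes are barren and receive a single state. By padding, we may assume that the path is $X_1\to\dots\to X_n$ and that its nodes share a state space $S$ of size $s$.

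Let $\mathcal Q_t(x)$ be the row of $X_t$ given $X_{t-1}=x$. For the root, this row does not depend on the dummy state $x$. For $g\in\mathbb R^S$, put

$$(T_tg)(x):=\min_{q\in\mathcal Q_t(x)}\sum_y q(y)g(y).$$

Let $f\in[0,1]^S$, for instance the indicator of the queried state. Rows are chosen separately, so backward induction shows that $T_1\cdots T_nf$ is the constant function equal to the lower expectation $V$ of $f(X_n)$.

We use the parameters

$$D=\lceil\log_2(8n/\delta)\rceil,\qquad \ell=D+1,\qquad A=(152\ln n)^{s-1},$$

$$\kappa=\frac{\delta}{24A},\qquad \eta=\frac{\kappa}{2\ell},\qquad M=\frac{32(\ell+\ln s)}{\eta}.$$

Let $B$ be the least power of two with $B\ge64\ell M/\eta$. In particular, $B\ge\max(32,4s)$.

For $h\in[0,1]^S$, the random vector $\mathrm{Round}(h)$ is obtained as follows. First round each coordinate down to a multiple of $2^{-D}$. Let $d_1\ge\dots\ge d_r$ be the gaps between consecutive distinct values, with ties ordered in a fixed way. Put $d_0=1$ and $d_{r+1}=0$. These numbers are not updated later. Then perform stages $j=0,\dots,r$:

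1. Cut the sorted coordinates at the gaps numbered $1,\dots,j$. This partitions $S$ into *clusters*.
2. Let $\gamma_j$ be the largest power of two not exceeding $d_j/B$, or $2^{-D}$ if that is larger. The intervals between consecutive points of $\gamma_j\mathbb Z$ are called *cells*.
3. Treat the clusters one at a time. Suppose the current values of a cluster have minimum $a$ and maximum $b$, and lie in one cell $[c,c+\gamma_j]$. Put
$$\rho_-=a-c,\qquad \rho_+=c+\gamma_j-b,\qquad \rho=\min(\rho_-,\rho_+).$$
If $\rho>2\ell(b-a)$, add the same random number $\xi$ to all its coordinates. Here $\xi=-\rho_-$ with probability $\rho_+/(\rho_-+\rho_+)$, and $\xi=\rho_+$ otherwise. In all other cases leave the cluster unchanged.

We call such a move a *shift at scale $\gamma_j$*. A shift has mean zero and keeps the cluster in its cell. All values remain multiples of $2^{-D}$ in $[0,1]$. One rounding performs at most $s^2$ shifts.

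No shift occurs at scale $2^{-D}$, so every shift has $\gamma_j\le d_j/B$. Gap number $i$ therefore changes only in stages $j\ge i$, by at most $2d_i/B$ per stage. Since $B\ge4s$, it remains at least $d_i/2$. Hence

$$\text{a cluster shifted at scale }\gamma\text{ has distance at least }B\gamma/2\text{ from all other coordinates.}\tag{1}$$

The encoding is the Markov chain

$$G_n=f,\qquad G_{t-1}=\mathrm{Round}(T_tG_t)\quad(t=n,\dots,1).$$

Node $t$ holds $G_{t-1}$, so the arcs of the path are reversed. Its states are the possible outputs of Round, and its CPT depends only on the table of $X_t$. The vector $G_0$ is constant, and we identify it with a number. The value of the encoding is $\mathbb E G_0$.

### 3.3 EXAMPLE

For illustration, take $D=14$ and $B=16$, and measure values in units of $2^{-14}$. Let $h=(0,4800,4801)$. Stage 0 changes nothing. In stage 1 we have $\gamma_1=256$, and the last two coordinates form a cluster in the cell $[4608,4864]$. The result is $(0,4608,4609)$ with probability $63/255$ and $(0,4863,4864)$ with probability $192/255$. Stage 2 changes nothing.

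The position of the cluster is thus stored coarsely. The small difference inside it, which may decide a later minimization, is kept.

## 4 MAJOR PROPERTIES OF THE ENCODING

We prove Theorem 1 in three steps: the encoding is outer, it is accurate, and it has few states.

### 4.1 OUTER APPROXIMATION

Let $V_t(g)=(T_1\cdots T_tg)(x_0)$ for a fixed dummy state $x_0$. This function is a minimum of expectations, so it is monotone and concave. Shifts have mean zero, so $\mathbb E[G_{t-1}\mid G_t]\le T_tG_t$. Jensen's inequality gives

$$\mathbb E V_{t-1}(G_{t-1})\le\mathbb E V_{t-1}(T_tG_t)=\mathbb E V_t(G_t).$$

Therefore $\mathbb E G_0\le V_n(f)=V$.

### 4.2 ACCURACY

We will show that

$$P(G_0\ge V-3\delta/4)\ge1-\delta/16.\tag{2}$$

Since $0\le G_0,V\le1$, this implies $\mathbb E(V-G_0)^+\le\delta$, and hence $\mathbb E G_0\ge V-\delta$.

The idea is to construct a changing rescaling $\Phi$ of $[0,1]$ under which no shift ever decreases a coordinate. With high probability, all slopes of $\Phi$ stay close to 1. The entire noise can then be expressed as a small relative change in the transition probabilities of one compatible chain. Such changes are controlled by the following lemma, which is proved in Appendix A.

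**Lemma 3.** *Let $P_t,P'_t$ be stochastic $s\times s$ matrices with $|P'_t-P_t|\le\varepsilon P_t$ entrywise for $t=1,\dots,n$, where $\varepsilon\le1/2$. For every $f\in[0,1]^S$,*

$$\|P'_1\cdots P'_nf-P_1\cdots P_nf\|_\infty\le2\varepsilon A.$$

**The rescaling.** The first ingredient is the truncated Takagi function

$$\Lambda(u)=\sum_{k=0}^{D}\operatorname{dist}(u,2^{-k}\mathbb Z).$$

It is $\ell$-Lipschitz and takes values in $[0,1]$.

Consider a shift at scale $\gamma=2^{-k}$ and a value $u$ in the shifted cluster. The terms with index below $k$ are affine on the cell. Let $\sigma$ be their total slope, so $|\sigma|\le\ell$. Before the shift, term $k$ is at least $\rho$. After it, every term with index at least $k$ is at most $b-a<\rho/(2\ell)$. Thus

$$\Lambda(u+\xi)-\Lambda(u)\le\sigma\xi-\rho/2.\tag{3}$$

The second ingredient is a family of counters, used only in the analysis. For each power of two $\gamma\in[2^{-D},1/B]$, place knots in $[0,1]$ at the multiples of $B\gamma/8$. Let $\psi_{\gamma,i}$ be the piecewise linear function which is 1 at knot $i$ and 0 at the other knots. Then $\sum_i\psi_{\gamma,i}=1$. Each knot has a counter $c_{\gamma,i}$, initially zero. The number of counters is at most $\sum_\gamma9/(B\gamma)\le2^D$. Define

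$$H(u)=\sum_{\gamma,i}c_{\gamma,i}\psi_{\gamma,i}(u),\qquad \Phi(u)=u-\eta\Lambda(u)+H(u).$$

At a shift at scale $\gamma$, put

$$\zeta=(1-\eta\sigma)\xi+\frac{\eta\rho}{2}-\frac{\eta|\xi|}{8}.$$

For each $i$ such that $\psi_{\gamma,i}$ is nonzero somewhere on the cell, replace $c_{\gamma,i}$ by $\max(0,c_{\gamma,i}-\zeta)$.

**The counters stay small.** Conditional on everything before the shift,

$$\mathbb E\xi=0,\qquad \mathbb E|\xi|=\frac{2\rho_-\rho_+}{\rho_-+\rho_+}\le2\rho,\qquad \mathbb E\xi^2=\rho_-\rho_+\le\rho\gamma.$$

Moreover, $\rho\le|\xi|\le\gamma$. It follows that $\mathbb E\zeta\ge\eta\rho/4$ and $|\zeta|\le2|\xi|$. Put $\lambda=\eta/(16\gamma)$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain

$$\mathbb E e^{-\lambda\zeta}\le1-\lambda\eta\rho/4+4\lambda^2\rho\gamma=1.$$

Fix a counter $c$ at scale $\gamma$. An update satisfies $e^{\lambda c_{\rm new}}\le1+e^{\lambda c}e^{-\lambda\zeta}$. Hence

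$$e^{\lambda c}+ns^2-(\text{number of shifts so far})$$

is a nonnegative supermartingale. By the maximal inequality, the counter ever exceeds $M\gamma$ with probability at most

$$(1+ns^2)e^{-\eta M/16}\le2ne^{-2\ell}.$$

Call a run *good* if no counter ever exceeds its bound. A run fails to be good with probability at most $2^\ell ne^{-2\ell}\le n2^{-\ell}\le\delta/16$.

From now on, fix a good run. At all times, $H$ has Lipschitz constant at most $8\ell M/B\le\eta/8$, and $0\le H\le2M/B\le\eta$. Consequently,

$$|\Phi(u)-u|\le\eta,\qquad 1-\kappa\le\frac{\Phi(u)-\Phi(v)}{u-v}\le1+\kappa\quad(u\ne v).\tag{4}$$

**No shift decreases a rescaled coordinate.** Consider the functions $\psi_{\gamma,i}$ whose counters are updated. Their supports lie within distance $B\gamma/4+\gamma<B\gamma/2$ of the cluster. By (1), $\Phi$ does not change at any coordinate outside the cluster.

On the cell, these functions sum to 1, and each of their counters changes by at least $-\zeta$. For a value $u$ in the cluster, (3) and the Lipschitz bound on $H$ therefore give

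$$\Phi_{\rm new}(u+\xi)-\Phi_{\rm old}(u)\ge\xi-\eta\left(\sigma\xi-\frac\rho2\right)-\frac{\eta|\xi|}{8}-\zeta=0.$$

Let $\Phi_t$ be the rescaling at the moment when $G_t$ is complete. Only the initial rounding down can cause a loss, so

$$\Phi_{t-1}(G_{t-1}(x))\ge\Phi_t\big((T_tG_t)(x)\big)-2^{1-D}.\tag{5}$$

**Comparison with a compatible chain.** For each $t$ and $x$, let $P_t(x,\cdot)\in\mathcal Q_t(x)$ attain the minimum $m=(T_tG_t)(x)$. Let $\theta(y)$ be the difference quotient of $\Phi_t$ between $m$ and $G_t(y)$, with $\theta(y)=1$ if these points coincide. Define a distribution $P'_t(x,\cdot)$ by

$$P'_t(x,y)\ \propto\ P_t(x,y)/\theta(y).$$

By (4), the ratio of $P'_t(x,y)$ to a nonzero $P_t(x,y)$ lies between $\frac{1-\kappa}{1+\kappa}$ and $\frac{1+\kappa}{1-\kappa}$. Thus $|P'_t-P_t|\le3\kappa P_t$. Furthermore,

$$\sum_yP'_t(x,y)\big(\Phi_t(G_t(y))-\Phi_t(m)\big)\ \propto\ \sum_yP_t(x,y)\big(G_t(y)-m\big)=0.$$

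So (5) becomes the vector inequality

$$\Phi_{t-1}\circ G_{t-1}\ge P'_t(\Phi_t\circ G_t)-2^{1-D}.$$

Iterating it, and then using (4) and Lemma 3, we get

$$G_0\ge(P'_1\cdots P'_nf)(x_0)-2\eta-\frac\delta4\ge(P_1\cdots P_nf)(x_0)-6\kappa A-2\eta-\frac\delta4.$$

The matrices $P_t$ depend on the run, but for each fixed run they form a compatible chain. Hence $(P_1\cdots P_nf)(x_0)\ge V$. Since $6\kappa A=\delta/4$ and $2\eta\le\delta/4$, this proves (2).

### 4.3 NUMBER OF STATES

We count the outputs of Round. There are at most $s\ell^s$ choices for $r$ and $\gamma_0,\dots,\gamma_r$. Fix one of them.

A cluster of stage $j$ has moved as a whole in all earlier stages, so its diameter is at most $sd_{j+1}$. After stage $j$, each of its values lies within $2\ell+1$ diameters of $\gamma_j\mathbb Z$. Indeed, either the cluster was shifted, or its range contains a grid point, or it failed the test $\rho>2\ell(b-a)$. Later stages move a value by at most $sd_{j+1}/B\le d_{j+1}$ in total. Every final coordinate $u$ therefore satisfies

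$$\operatorname{dist}(u,\gamma_j\mathbb Z)\le4\ell s\,d_{j+1}\qquad(0\le j\le r).$$

Let $u_j$ be a point of $\gamma_j\mathbb Z$ nearest to $u$. There are at most $B+1$ choices for $u_0$. For $j<r$ we have $\gamma_j\mathbb Z\subseteq\gamma_{j+1}\mathbb Z$ and $d_{j+1}\le2B\gamma_{j+1}$, so

$$|u_{j+1}-u_j|\le16\ell sB\gamma_{j+1}.$$

Given $u_j$, this leaves at most $33\ell sB$ choices for $u_{j+1}$. Finally, $u_r=u$ because $d_{r+1}=0$. Thus

$$K\le s\ell^s(33\ell sB)^{s^2}.$$

Since $B=((\log n)/\delta)^{O(s)}$, Theorem 1 follows. □

The other entries of the column "Sufficient" are simple. In a binary polytree, the parents of a node have disjoint sets of ancestors. The range of its marginal is therefore determined by its table and the ranges of its parents, as in 2U. Let its state be this interval, rounded outwards to a grid of width at most $\delta/n$. The endpoints are 1-Lipschitz in the interval of each parent, so the errors add up to at most $\delta$. This uses $O((n/\delta)^2)$ states.

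In an arbitrary graph, replace each row by the grid cells that it meets, using cells of total variation diameter at most $\delta/n$. Let the state of a node list these descriptions for itself and its ancestors. For fixed $s$, $d$, and $\delta$, this takes $n^{O(1)}$ bits. The query node reports the lower probability of the enlarged network. By coupling node by node, the error is at most $\delta$.

## 5 LIMITS OF ALL LOCAL ENCODINGS

Fix a small $\varepsilon>0$. We say that an encoding is *fooled* if there are two random specifications by lower-bound tables with the following properties:

- the encoding has the same expected value under both;
- the expected lower probability is at most $\varepsilon$ under one and at least $1-\varepsilon$ under the other.

A fooled encoding has error at least $1/2-\varepsilon$. If it is outer, its error is at least $1-2\varepsilon$. To complete Theorem 2, it suffices to fool every encoding with too few states. Constants in this section may depend on $\varepsilon$ and $s$.

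**Lemma 4.** *Let $F$ and $w\ge0$ be finite matrices indexed by $(\alpha,\beta)$. Let $u(\alpha,\beta)$ be vectors such that every linear functional of $u$ is a matrix of rank at most $k$. Suppose that every matrix $F'$ with $|F'-F|\le w$ entrywise has rank greater than $k+1$. Then there are two distributions on the pairs $(\alpha,\beta)$ whose expectations satisfy*

$$\mathbb E_0u=\mathbb E_1u,\qquad \mathbb E_1(F-w)>\mathbb E_0(F+w).$$

*Proof.* The constant matrix and the coordinates of $u$ span a space of matrices of rank at most $k+1$. This space is disjoint from the compact convex set $\{F':|F'-F|\le w\}$. Hence some signed measure $\nu$ vanishes on the space and is positive on that set. This means $\nu(F)>|\nu|(w)$. The positive and negative parts of $\nu$ have equal nonzero mass. Normalizing them gives distributions 1 and 0, respectively. □

### 5.1 TREES

Let $r=s-2$. We use a chain with states $\dagger,0,1,\dots,r$ and the query $X_n=\dagger$. The root is vacuous, and $\dagger$ is absorbing. The root is followed by blocks of two nodes. Any remaining nodes copy their parent.

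Let $R\ge2$ and $m\ge1$ be integers, chosen below. A block has parameters $\alpha,\beta\in\{1,\dots,m\}^r$.

- Its first node is precise. State $0$ moves to $\dagger$ with probability $R^{-m}$ and otherwise stays. State $i\ge1$ stays with probability $R^{\alpha_i-m}$ and otherwise moves to $0$.
- At its second node, row $0$ is vacuous. Row $i\ge1$ has the lower bound $R^{-\beta_i}$ for $\dagger$ and the lower bound zero for all other states.

Unless $\dagger$ has been forced, the state before each block can be chosen freely. The best choice forces $\dagger$ within the block with probability

$$F(\alpha,\beta)=R^{-m}R^{-\max(0,\,\beta_1-\alpha_1,\dots,\,\beta_r-\alpha_r)}\in[R^{-2m},R^{-m}].$$

By backward induction, the lower probability of the query is $1-\prod_j(1-F_j)$, where $F_j$ belongs to block $j$.

Choose $L>1$ with $e^{-L}\le\varepsilon$ and $(L+1)/L^2\le\varepsilon$. Define $c\in(0,1)$ by $(1+c)/(1-c)=L^2$. Put $\theta=1/(2r)$, and choose the constant $R$ so large that

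$$\sum_{z\in\mathbb Z^r\setminus\{0\}}R^{-\theta\|z\|_\infty}<L^{-2}.$$

We claim that every $F'$ with $|F'-F|\le cF$ has full rank $m^r$. Multiply its entry $(\alpha,\beta)$ by $R^{m+\theta\sum_iz_i}$, where $z=\beta-\alpha$. This only rescales rows and columns. Put $a=\max(0,\max_iz_i)$ and $b=\max(0,-\min_iz_i)$. Then $\sum_iz_i\le ra-b$, so

$$-a+\theta\sum_iz_i\le-a/2-\theta b\le-\theta\|z\|_\infty.$$

The diagonal entries of the rescaled matrix are at least $1-c$. The other entries of each row are positive and sum to less than $(1+c)/L^2=1-c$. The matrix is strictly diagonally dominant, which proves the claim.

Now take an encoding with $K+1<m^r$. We construct two random specifications, each with independent blocks. Contracting the arrays up to the end of a block gives a row vector in $\mathbb R^K$. Assume inductively that it has the same expectation $y$ under both specifications. This holds at the root.

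Let $W^\alpha$ and $\widetilde W^\beta$ be the matrices of the next block, and put $u(\alpha,\beta)=yW^\alpha\widetilde W^\beta$. Every linear functional of $u$ has rank at most $K$. Lemma 4 with $w=cF$ gives two distributions for this block. They preserve the induction hypothesis and satisfy $\mathbb E_1F>L^2\,\mathbb E_0F$.

Add blocks until $\sum_j\mathbb E_1F_j$ first reaches $L$. This takes at most $\lceil LR^{2m}\rceil$ blocks, and the sum is then at most $L+1$. By independence, the expected lower probability is at least $1-e^{-L}$ under specification 1. Under specification 0 it is at most $\sum_j\mathbb E_0F_j\le(L+1)/L^2$. So the encoding is fooled.

The blocks fit into $n$ nodes for some $m=\Omega(\log n)$. Therefore $K=\Omega((\log n)^{s-2})$ is necessary.

### 5.2 POLYTREES AND MULTI-CONNECTED NETWORKS

In a polytree, a small error can be amplified by independent copies. A *gadget* is a network with a binary output node whose tables depend on parameters $(\alpha,\beta)$. Let $F(\alpha,\beta)$ be the lower probability of output 1. Suppose that deleting $e$ arcs separates the nodes depending on $\alpha$ from both the output and the nodes depending on $\beta$.

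**Lemma 5.** *Let a gadget have $N$ nodes, and let $0<w<1/2$. Suppose that every matrix within $w$ of $F$ entrywise has rank greater than $K^e+1$. Then there is a graph with $Nw^{-O(1)}$ nodes on which every encoding with $K$ states is fooled. It is a polytree if the gadget is one.*

*Proof.* Take $4^t$ disjoint copies of the gadget and give each output one binary child. Feed these children into a complete binary tree with $2t$ alternating layers of deterministic AND and OR nodes. The query is that the last node equals 1.

Two layers transform independent input probabilities $p$ into $\phi(p)=1-(1-p^2)^2$. We have

$$\phi(p)-p=p(1-p)(p^2+p-1).$$

The only interior fixed point is $p_*=(\sqrt5-1)/2$, and $\phi'(p_*)>1$. Hence some $t=O(\log(1/w))$ iterations take $p_*-w/4$ below $\varepsilon$ and $p_*+w/4$ above $1-\varepsilon$. Fix this $t$ and any encoding of the resulting graph.

For each copy, let $u(\alpha,\beta)$ be the vector on its outgoing arc obtained by contracting its arrays. Its linear functionals have rank at most $K^e$. Lemma 4 gives two distributions with $\mathbb E_0u=\mathbb E_1u$ and $\mathbb E_1F-\mathbb E_0F>2w$. Under both specifications, give the child of this copy the precise table

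$$P(1\mid x)=p_*+\frac x4-\frac{\mathbb E_0F+\mathbb E_1F}{8}\in[0,1].$$

The expected lower probability of the child is then at most $p_*-w/4$ under distribution 0 and at least $p_*+w/4$ under distribution 1.

Draw the parameters of the copies independently. The value of the encoding is multilinear in their vectors $u$, so its two expectations agree. The lower probability of the query is an increasing multilinear function of the lower probabilities of the children. Its two expectations are therefore at most $\varepsilon$ and at least $1-\varepsilon$. □

**Binary polytrees.** Let $X$ and $X'$ be precise binary roots with $P(X=1)=\alpha$ and $P(X'=1)=\beta$, where $\alpha,\beta\in\{0,1/m,\dots,1\}$. Their child $U$ has $P(U=1\mid X,X')=(1+X-X')/2$. The output is the exclusive or of $U$ and a vacuous binary root. Then $e=1$ and

$$F(\alpha,\beta)=\frac{1-|\alpha-\beta|}{2}.$$

Take second differences in $\alpha$ and keep the interior rows and columns. This turns $F$ into $-I/m$, where $I$ is the identity matrix of order $m-1$. A perturbation of $F$ by at most $w=1/(4m^2)$ changes each resulting entry by at most $1/m^2$, which preserves strict diagonal dominance. So every matrix within $w$ of $F$ has rank at least $m-1$.

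By Lemma 5, at least $m-2$ states are needed on a graph with $m^{O(1)}$ nodes. Thus $K=n^{\Omega(1)}$.

**Ternary polytrees.** We use the following known fact. *Every real matrix within $1/12$ entrywise of the disjointness matrix $\mathbf 1[\alpha\cap\beta=\emptyset]$, where $\alpha,\beta\subseteq\{1,\dots,m\}$, has rank $2^{\Omega(\sqrt m)}$.* It follows from [Sherstov, 2011, Theorem 1.4], applied to the pattern matrix of OR, and the approximate degree of OR [Nisan and Szegedy, 1994].

Put $h=1/(m+2)$, and let $b_x$ be the binomial distribution on $\{0,1,2\}$ with success probability $x$. Build a ternary chain $U_0,\dots,U_m$ with $U_0\sim b_{(m+1)h}$. Each $U_i$ with $i\ge1$ has its own vacuous binary root as a second parent. If $i\in\alpha$ and this root equals 1, then $U_i$ is drawn afresh from $b_{ih}$. Otherwise it copies $U_{i-1}$.

Every possible distribution of $U_m$ is a mixture of the $b_{ih}$ with $i\in\alpha\cup\{m+1\}$, and each of these $b_{ih}$ is attained. Build a second chain $U'_0,\dots,U'_m$ in the same way, with $\beta$ in place of $\alpha$ and $m+2$ in place of $m+1$. The output has the table

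$$P(1\mid U_m=i,\,U'_m=j)=\tfrac12\left(1+\mathbf 1[i=2]+\mathbf 1[j=2]-ij/2\right)\in[1/4,1].$$

For independent parents with distributions $b_x$ and $b_y$, the output probability is $(1+(x-y)^2)/2$. The smallest attainable $|x-y|$ is $0$ if $\alpha$ and $\beta$ intersect, and $h$ otherwise. Hence

$$F(\alpha,\beta)=\frac12+\frac{h^2}{2}\,\mathbf 1[\alpha\cap\beta=\emptyset].$$

With $w=h^2/24$ and $e=1$, Lemma 5 shows that $2^{\Omega(\sqrt m)}$ states are needed on a polytree with $m^{O(1)}$ nodes. Thus $K=\exp(n^{\Omega(1)})$.

**Binary multi-connected networks.** Replace each ternary variable of the last gadget by two binary nodes, the second of which also has the first as a parent. Every node then has at most four parents, $F$ is unchanged, and $e=2$. Lemma 5 gives $K^2\ge2^{\Omega(\sqrt m)}$, so again $K=\exp(n^{\Omega(1)})$. This completes the proof of Theorem 2. □

## 6 CONCLUSIONS

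On every tree, imprecision can be represented to any fixed accuracy by polylogarithmically many ordinary states. A number of states that is independent of the network size is impossible already for ternary chains and binary polytrees. There, every outer encoding with a fixed number of states has a worst-case error tending to 1.

The results also determine the memory needed for propagation. A one-pass algorithm on a polytree with $b$-bit messages and independent random choices at its nodes defines a local encoding with $2^b$ states, whose value is its expected output. On ternary polytrees, any such algorithm therefore needs messages of $n^{\Omega(1)}$ bits to achieve nontrivial accuracy.

On chains, the operators $T_t$ are those of a Markov decision process with $s$ states, horizon $n$, and a terminal cost in $[0,1]$. Sections 4.1 and 4.2 give $\mathbb E|G_0-V|\le2\delta$. For fixed $s\ge3$ and a fixed expected error in $(0,1/2)$, estimating the optimal cost in one backward pass thus takes $\Theta(\log\log n)$ bits of memory between tables.

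The constants of our construction are too large for practical use, and the exponent for trees is located only between $s-2$ and $O(s^3)$. The construction reverses the arcs of the query path, and we do not know whether a Bayesian network with the original directions can do equally well. Finally, a posterior given artificial evidence is a quotient of two values of local encodings. Such quotients are not covered by Section 5.

## References

[Andrade and Sick, 2009] D. Andrade and B. Sick. Lower bound Bayesian networks – an efficient inference of lower bounds on probability distributions in Bayesian networks. *UAI*. Posted on arXiv in 2012.

[Brody and Verbin, 2010] J. Brody and E. Verbin. The coin problem and pseudorandomness for branching programs. *FOCS*.

[de Cooman et al., 2009] G. de Cooman, F. Hermans, and E. Quaeghebeur. Imprecise Markov chains and their limit behavior. *Probability in the Engineering and Informational Sciences*, 23.

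[Fagiuoli and Zaffalon, 1998] E. Fagiuoli and M. Zaffalon. 2U: an exact interval propagation algorithm for polytrees with binary variables. *Artificial Intelligence*, 106.

[Liell-Cock and Staton, 2026] J. Liell-Cock and S. Staton. Imprecise probabilistic programming, precisely: credal sets via graded monads, BDDs, and semiring-parametric inference. arXiv:2607.20801.

[Lovejoy, 1991] W. S. Lovejoy. Computationally feasible bounds for partially observed Markov decision processes. *Operations Research*, 39.

[Mauá et al., 2012] D. D. Mauá, C. P. de Campos, and M. Zaffalon. Updating credal networks is approximable in polynomial time. *International Journal of Approximate Reasoning*, 53.

[Mauá et al., 2014] D. D. Mauá, C. P. de Campos, A. Benavoli, and A. Antonucci. Probabilistic inference in credal networks: new complexity results. *Journal of Artificial Intelligence Research*, 50.

[Morris, 1978] R. Morris. Counting large numbers of events in small registers. *Communications of the ACM*, 21.

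[Nisan and Szegedy, 1994] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4.

[Razborov, 2003] A. A. Razborov. Quantum communication complexity of symmetric predicates. *Izvestiya: Mathematics*, 67.

[Sherstov, 2011] A. A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 40. arXiv:0906.4291.

[Steinberger, 2013] J. Steinberger. The distinguishability of product distributions by read-once branching programs. *CCC*.

[Tessem, 1992] B. Tessem. Interval probability propagation. *International Journal of Approximate Reasoning*, 7.

[Valiant, 1984] L. G. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, 5.

## A Appendix

*Proof of Lemma 3.* Fix $n\ge3$. For a Markov chain $X_0,\dots,X_n$ with at most $s$ states at each time and a function $f$ with values in $[0,1]$, put $Y_t=\mathbb E[f(X_n)\mid X_t]$. Let $A_s$ be the supremum of $\sum_t\mathbb E|Y_t-Y_{t-1}|$ over all such chains and functions. Shorter chains are included by adding identity steps. We first show that

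$$A_s\le(152\ln n)^{s-1}=A.\tag{6}$$

Clearly $A_1=0$. Let $s\ge2$, and assume by conditioning that $X_0$ is fixed.

Number the states $1,\dots,s$. Write $X_t=\varphi_t(X_{t-1})$ with independent random maps $\varphi_t$, where $\varphi_t$ applies the quantile functions of all rows to one common uniform variable. Any two possible values of $\varphi_t$ are pointwise comparable. Comparable permutations are equal, so at most one possible value is a permutation. Call step $t$ *merging* if $\varphi_t$ is not a permutation. Let $m_t$ be the indicator of this event, and put $a_t=\mathbb E m_t$.

Choose a set $J$ of *frozen* steps by including each step independently with probability $1/2$. Let $\mathcal G$ be the $\sigma$-field generated by $J$ and the maps at frozen steps. Put

$$Y'_t=\mathbb E[f(X_n)\mid\mathcal G,\varphi_1,\dots,\varphi_t].$$

For $t\in J$ we have $Y'_t=Y'_{t-1}$. For $t\notin J$, independence gives

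$$\mathbb E[Y'_t-Y'_{t-1}\mid J,\varphi_1,\dots,\varphi_t]=Y_t-Y_{t-1}.$$

By Jensen's inequality,

$$\sum_t\mathbb E|Y_t-Y_{t-1}|\le2\sum_t\mathbb E|Y'_t-Y'_{t-1}|.\tag{7}$$

Let $t_1<\dots<t_k$ be the frozen merging steps, and put $t_0=0$ and $t_{k+1}=n$. Define $\Delta_i=|Y'_{t_{i+1}}-Y'_{t_i}|$ for $0\le i\le k$. Given $\mathcal G$, the sequence $X_{t_1},\dots,X_{t_k}$ is a Markov chain with at most $s-1$ states at each time. Therefore

$$\mathbb E\sum_i\Delta_i\le A_{s-1}+2.\tag{8}$$

Consider an unfrozen step $t\in(t_i,t_{i+1}]$, and write $\mathbb E'$ for expectation given $\mathcal G$. Given also the earlier maps, $Y'_t-Y'_{t-1}$ has mean zero and takes a single value when $m_t=0$. Hence

$$\mathbb E'|Y'_t-Y'_{t-1}|\le2\,\mathbb E'\big[m_t|Y'_t-Y'_{t-1}|\big].$$

By the triangle inequality and the independence of $m_t$ from the past, the right-hand side is at most

$$2\,\mathbb E'\big[m_t|Y'_t-Y'_{t_i}|\big]+2a_t\,\mathbb E'|Y'_{t-1}-Y'_{t_i}|\le2\,\mathbb E'[(m_t+a_t)\Delta_i].$$

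The last inequality is Jensen's inequality for the martingale $Y'$. Let $W_i$ be the sum of $m_t+a_t$ over the unfrozen steps in $(t_i,t_{i+1}]$. We obtain

$$\sum_t\mathbb E|Y'_t-Y'_{t-1}|\le2\,\mathbb E\sum_iW_i\Delta_i.\tag{9}$$

For a fixed interval $I$ of steps, let $E_I$ be the event that it contains no frozen merging step. Then

$$\mathbb E\Big[\mathbf 1_{E_I}\,e^{\frac14\sum_{t\in I}(m_t+a_t)}\Big]=\prod_{t\in I}e^{a_t/4}\Big(1-a_t+\tfrac12a_te^{1/4}\Big)\le1,$$

because $1-e^{1/4}/2>1/4$. The steps counted by each $W_i$ lie in an interval $I$ for which $E_I$ holds. Markov's inequality and a union bound over at most $n^2$ intervals give

$$P\big(\max_iW_i>12\ln n\big)\le1/n.$$

In every case $\sum_iW_i\Delta_i\le2n$. Combining (7), (8), and (9) yields

$$A_s\le48\ln n\,(A_{s-1}+2)+8,$$

and (6) follows by induction.

Finally, for $\theta\in[0,1]$ put $P_t^\theta=(1-\theta)P_t+\theta P'_t$. Then $|P'_t-P_t|\le2\varepsilon P_t^\theta$. Fix an initial state $x_0$. Let $p_t$ be the distribution at time $t$ of the chain with these matrices, and put $g_t=P_{t+1}^\theta\cdots P_n^\theta f$. The rows of $P'_t-P_t$ sum to zero, so

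$$\frac{d}{d\theta}g_0(x_0)=\sum_{t=1}^n\sum_{x,y}p_{t-1}(x)\,(P'_t-P_t)(x,y)\,\big(g_t(y)-g_{t-1}(x)\big).$$

The absolute value of this sum is at most $2\varepsilon\sum_t\mathbb E|Y_t-Y_{t-1}|$, computed in that chain. By (6), it is at most $2\varepsilon A$. Integrating over $\theta$ proves the lemma. □
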